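# Ordinal Revelation: Self-Verified Aggregation from Predictions of Relative Performance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Combining expert estimates requires knowing how far to trust each one, yet experts may be unable to quantify their own uncertainty. Goel, Reeves and Pennock suggested that predictions of relative performance might replace numerical confidence. We prove that they can when $N$ experts estimate a real quantity under a flat prior. Errors are independent, differ in scale, and share an unknown symmetric unimodal shape with finite Fisher information. Each expert knows, and reports, only her estimate and the fraction of the population that is less accurate than she is.

For $N\ge4$, truthful reporting is a strict equilibrium of a bounded, budget-balanced mechanism that uses no ground truth. As the largest individual share $\delta$ of the total precision tends to zero, the output converges in total variation to the posterior of an observer who knows the error shape and every expert's scale. A menu of $\omega(\log N)$ confidence grades suffices for this, while $o(\log N)$ grades can lose an unbounded factor. For normal errors, the optimal worst-case relative cost of knowing only the order of the experts is $\Theta(\delta^{2/3})$.

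**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Forecast aggregation, peer prediction, relative performance, adaptive estimation

## 1. INTRODUCTION

A decision maker who polls experts usually finds that some know far more than others. The *collective revelation* mechanism of Goel, Reeves and Pennock [11] weights such experts correctly, rewards honesty, balances its budget, and needs no ground truth. It makes two heavy demands. The administrator must know the statistical model, and each agent must state her confidence on an exact numerical scale. The authors close by asking whether these demands can be relaxed. In particular, they suggest building a rigorous mechanism on an agent's prediction of the percentage of her peers that she will outperform.

We construct such a mechanism, *ordinal revelation*. It applies to a real quantity under a flat prior, with independent errors from a symmetric unimodal scale family of finite Fisher information. Nobody, including the agents, needs to know the shape of the errors or the size of anyone's error. There are four results.

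1. *Percentiles can be elicited.* With four or more agents, reporting one's estimate and percentile truthfully is a strict equilibrium. Given truthful estimates, no other common map from percentiles to claims is an equilibrium (Theorem 3.1).
2. *The order is enough.* Suppose the largest individual share $\delta$ of the total precision tends to zero. Then the estimates and their approximate order asymptotically determine the entire full-information posterior (Theorem 3.2). Precisions may differ by arbitrary factors, the useful agents may be a vanishing minority, and errors need have no moments.
3. *About $\log N$ grades are needed.* The same conclusion holds in an equilibrium where agents choose among $\omega(\log N)$ percentiles. With $o(\log N)$ grades of confidence, every aggregator loses an unbounded factor on some population (Theorems 3.3 and 3.4).
4. *For normal errors the cost has a sharp rate.* Relative to the posterior variance, the best worst-case mean squared distance from the full-information estimate is $\Theta(\delta^{2/3})$. Without any condition on $\delta$ or $N$, the order gives the full-information accuracy up to a constant factor, at any fixed confidence level (Theorem A.1 and Corollary A.1).

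After reviewing earlier work, we set out the model in Section 2. Section 3.1 treats incentives, Section 3.2 aggregation, and Section 3.3 coarse reports. Section 4 discusses limitations, and the Appendix treats normal errors.

### Background and Related Work

Table 1 compares mechanisms that weight agents by their information.

| | Self-verifying | Agent must state | Administrator relies on |
|---|---|---|---|
| Multiple guesses [24] | no | guesses that convey a scale | the outcome |
| Elicitation for aggregation [9] | no | a predictive distribution or its moments | model, prior, samples |
| Common ground [6, 14] | yes | a posterior, or a dataset | the prior; also the model, for datasets |
| Collective revelation [11] | yes | an estimate and a numerical revision | model and prior |
| Ordinal revelation | yes | an estimate and a percentile | flat prior; symmetric unimodal scale family |

*Table 1: What information-weighted mechanisms require.*

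Peer prediction [17] and the Bayesian truth serum [19] introduced the scoring of agents against one another. Kong and Schoenebeck [15] elicit expertise when experts can simulate less sophisticated agents. Frongillo et al. [10] aggregate overlapping information through higher-order queries, with payments anchored in the outcome. WOMAC [21] runs forecasting contests against a peer aggregate. Rankings of *items* are elicited in [5, 23]. We know of no earlier self-verifying mechanism that obtains efficient weights from an agent's ranking of *herself*.

Without reports of confidence, the statistical problem is mean estimation with unknown unequal variances. There the error can exceed the known-variance error by a polynomial factor [7, 8, 16]. Our results show that the order of the variances closes this gap.

The closest statistical work concerns adaptation to an unknown error shape [3, 18, 22], or to a variance that is a smooth [4] or monotone [1] function of a covariate. Those results keep the variance function fixed as the sample grows. Ours hold uniformly over variance profiles, which is needed when expertise is rare. We borrow Newey's moment construction [18] for learning the shape. The Appendix uses the familiar min–max analysis of isotonic regression, as in Zhang [25].

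## 2. THE SETTING

As an example, suppose that several physicians estimate the log-prevalence $\theta$ of a disease. One of them may have no idea of her standard error and still know that she is better informed than nine colleagues in ten. We make four assumptions.

1. *Private expertise.* Each agent $i$ knows her percentile $q_i$. The $q_i$ are independent and uniform on $(0,1)$. Her error scale is $\sigma(q_i)$, where $\sigma:(0,1)\to(0,\infty)$ is continuous and strictly decreasing. Thus $q_i$ is the expected fraction of her peers who are less accurate than she is.

2. *Independent errors.* Agent $i$ observes $X_i=\theta+\sigma(q_i)Z_i$. The $Z_i$ are independent of one another and of the percentiles. Their common density $f$ is even, nonincreasing on $[0,\infty)$ and absolutely continuous. With $\ell=-f'/f$, the Fisher information $I=\mathbb E\,\ell(Z)^2$ is finite. Normal, Laplace and Cauchy errors all qualify.

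3. *Flat prior.* Agents have the improper uniform prior on $\theta$. That is, given $(X_i,q_i)$, agent $i$ still regards $Z_i$ as a draw from $f$, independent of the other agents' percentiles and errors.

4. *Risk neutrality.* Each agent maximizes her expected reward.

The mechanism uses neither $f$ nor $\sigma$. Write

$$\tau_i=\frac1{\sigma(q_i)},\qquad T=\sum_i\tau_i^2,\qquad \delta=\frac{\max_i\tau_i^2}{T},\qquad J=IT.$$

Our benchmark is the *full-information posterior* $\Pi^*$, whose density at $\vartheta$ is proportional to $\prod_i f(\tau_i(X_i-\vartheta))$. For normal errors, $\tau_i^2$ plays the role of the private sample size in [11], and the mean of $\Pi^*$ is the flat-prior version of the aggregate computed there.

We repeatedly use an elementary consequence of unimodality (see [2]): for each $t>0$,

$$\mathbb P(|b+Z|<t)\ \text{ is even in } b \text{ and nonincreasing in } |b|.\tag{2.1}$$

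## 3. A MECHANISM FOR ORDINAL REVELATION

An agent who claims to outperform certain peers is made to bet on that claim. She wins if her estimate is closer than her rival's to the estimate of a third agent. The bet is favorable exactly when the rival is less accurate, so she wants her true place in the order. A second payment ties the numerical claims to percentiles, in the spirit of quota mechanisms [13].

To aggregate, we use the fact that a monotone sequence cannot change sharply very often. Most of the information belongs to agents whose neighbors in the order are almost exactly as accurate as they are. Disagreement among those neighbors reveals the missing scale.

### 3.1 The Basic Mechanism

Agent $i$ reports an estimate $x_i\in\mathbb R$ and a claim $r_i\in[0,1]$. Let $\kappa(r,r')$ equal $1$, $\frac12$ or $0$ according as $r>r'$, $r=r'$ or $r<r'$. Fix a stake $\varepsilon\in(0,1]$. With indices modulo $N$, define

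$$R_i=\varepsilon\,\kappa(r_i,r_{i+1})\,\operatorname{sgn}\big(|x_{i+1}-x_{i+2}|-|x_i-x_{i+2}|\big)+(r_i-r_{i+1})_+-\tfrac12r_i^2.$$

The reward of agent $i$ is

$$R_i-R_{i+1}.\tag{3.1}$$

Rewards lie in $[-3,3]$ and sum to zero. When $N\ge4$, agent $i$ has no influence on $R_{i+1}$. This is the budget-balancing idea of [11].

We first study a single bet.

**LEMMA 3.1.** *Let $A$ and $B$ be independent, with densities $\alpha$ and $\beta$ that are rescalings of $f$. Then $w(x)=\mathbb P(|x-B|<|A-B|)$ is even, and for $x>0$,*

$$w'(x)\le-\alpha(x)\,\mathbb P(|B|<x).$$

PROOF. Evenness follows from symmetry. For $x\ne y$, the derivative of $\mathbb P(|A-y|>|x-y|)$ in $x$ is $-\operatorname{sgn}(x-y)[\alpha(x)+\alpha(2y-x)]$, which is bounded. Integrating against $\beta$ and writing $y=x\mp t$ gives

$$-w'(x)=\int_0^\infty\Big\{\beta(x-t)[\alpha(x)+\alpha(x-2t)]-\beta(x+t)[\alpha(x)+\alpha(x+2t)]\Big\}\,dt.$$

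For $x,t>0$ we have $\beta(x-t)\alpha(x-2t)\ge\beta(x+t)\alpha(x+2t)$. The remaining terms integrate to $\alpha(x)\mathbb P(|B|<x)$. □

Suppose an agent of percentile $q$ adds $b$ to her estimate and faces a rival of percentile $s$. With $u$ uniform on $(0,1)$, her expected return per unit staked is

$$W_b(q,s)=\mathbb E\operatorname{sgn}\big(|\sigma(s)Z_2-\sigma(u)Z_3|-|b+\sigma(q)Z_1-\sigma(u)Z_3|\big).$$

Write $W=W_0$.

**LEMMA 3.2.** *The function $W$ is continuous, antisymmetric, and strictly increasing in $q$. Moreover $W_b(q,s)\le W(q,s)$, with strict inequality if $b\ne0$ and $s\le q$.*

PROOF. Ties have probability zero, so dominated convergence gives continuity. Exchanging $Z_1$ and $Z_2$ gives antisymmetry.

Condition on $u$, and apply Lemma 3.1 to $A=\sigma(s)Z_2$ and $B=\sigma(u)Z_3$. Put $E=\sigma(q)Z_1$. The conditional return is $2\,\mathbb E\,w(b+E)-1$. The function $w$ is nonincreasing on $[0,\infty)$ and strictly decreasing near zero. So the return at $b=0$ strictly increases when $\sigma(q)$ falls.

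Next,

$$\mathbb E\,w(b+E)=\int_0^\infty\mathbb P(|b+E|<t)\,(-w'(t))\,dt,$$

which is largest at $b=0$ by (2.1). If $s\le q$, then $-w'>0$ throughout the interior of the support of $|E|$. Equality would therefore force $|b+E|$ and $|E|$ to have the same law. In that case $\cos(\omega b)\,\mathbb E\cos(\omega E)=\mathbb E\cos(\omega E)$ for all $\omega$, and taking $\omega$ small gives $b=0$. □

**THEOREM 3.1.** *In the setting of Section 2, let $N\ge4$ and use the rewards (3.1).*

1. *Reporting $(x_i,r_i)=(X_i,q_i)$ is a strict Bayes–Nash equilibrium.*
2. *Suppose all agents report $(X_i,\rho(q_i))$ for a measurable function $\rho$, and every type is best responding. Then $\rho(q)=q$ for all $q$.*

PROOF. (1) Against truthful peers, $\mathbb E(r-r_{i+1})_+=r^2/2$. An agent of percentile $q$ who reports $(X_i+b,r)$ therefore has

$$\mathbb ER_i=\varepsilon\int_0^rW_b(q,s)\,ds\le\varepsilon\int_0^rW(q,s)\,ds.$$

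By Lemma 3.2, $W(q,s)$ has the sign of $q-s$. Thus $r=q$ uniquely maximizes the right side. At $r=q$ the inequality is strict unless $b=0$.

(2) Let $H$ be the distribution function of $\rho(q_i)$. With a truthful estimate, claim $r$ gives type $q$ the expected score

$$\varepsilon\int_0^1\kappa(r,\rho(s))W(q,s)\,ds+C(r),\qquad C(r)=\int_0^r(H(t)-t)\,dt.$$

Suppose that the set $S$ of types making some one claim has positive measure. The function $g(q)=\int_SW(q,s)\,ds$ is strictly increasing and has integral zero over $S$, so it takes both signs on $S$. An infinitesimal increase of the claim gains $\varepsilon g(q)/2$, and an infinitesimal decrease gains $-\varepsilon g(q)/2$. At least one move is available, so some type would deviate. Hence $H$ is continuous.

Suppose next that $q>q'$ and $H(\rho(q))<H(\rho(q'))$. Add the constraints that neither type gains by imitating the other. They say that $W(q,\cdot)-W(q',\cdot)$ has nonpositive integral over a set of positive measure, contradicting Lemma 3.2. So $H\circ\rho$ is nondecreasing. It is also uniformly distributed, and therefore $H(\rho(q))=q$. In particular, $\rho$ is strictly increasing.

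The incentive constraints now read

$$C(r)-C(\rho(q))\le-\varepsilon\int_q^{H(r)}W(q,s)\,ds.\tag{3.2}$$

Take $r=\rho(q')$, and then exchange $q$ and $q'$. Since $W$ is continuous and vanishes on the diagonal, $C\circ\rho$ has derivative zero. Call its constant value $c_0$. Letting $q\to H(r)$ in (3.2) shows that $C(r)\le c_0$ for every $r$. Thus each $\rho(q)$ is an interior maximum of $C$, and $0=C'(\rho(q))=q-\rho(q)$. □

The best response in part 1 is the same for every $f$ and $\sigma$. An agent need not know either of them.

### 3.2 A General Technique for Weighting by Rank

List the agents by decreasing claim, breaking ties by index. The aggregator uses the claims in no other way.

**Step 1: scales.** Cut the list into consecutive blocks. Block $g$ has $n_g^2$ members, where $n_g=2g+3$, and an incomplete last block is discarded. The first $2n_g$ members of a block are *pilots*, grouped into $n_g$ pairs. Each other member $i$ receives a number $t_i$, the reciprocal of the median of the $n_g$ absolute differences between paired estimates. Pilots and discarded agents receive $t_i=0$. Set

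$$\hat T=\sum_it_i^2,\qquad w_i=t_i^2/\hat T,\qquad d=\max_iw_i.$$

**Step 2: a first estimate.** Let $\tilde\theta$ be the smallest weighted median of the estimates, with weights $t_i$. Put $\hat Y_i=t_i(x_i-\tilde\theta)$.

**Step 3: shape.** Enumerate the positive rationals as $\omega_1,\omega_2,\dots$, and let $\phi_a(z)=\sin(\omega_az)/(1+\omega_a)^2$. Each $\phi_a$ and its first two derivatives are bounded by one. With $k=\lceil d^{-1/10}\rceil$ and $\Phi=(\phi_1,\dots,\phi_k)^\top$, compute

$$\hat M=\sum_iw_i\Phi(\hat Y_i)\Phi(\hat Y_i)^\top,\qquad \hat b=\sum_iw_i\Phi'(\hat Y_i),\qquad \hat g=\sum_i\sqrt{w_i}\,\Phi(\hat Y_i).$$

Let $\hat c=(\hat M+\mathrm{Id}/k)^{-1}\hat b$.

**Step 4: output.** Return the normal distribution $\hat\Pi=\mathcal N(\hat\theta,1/\hat J)$, where

$$\hat\theta=\tilde\theta+\frac{\hat c\cdot\hat g}{\sqrt{\hat T}\;\hat c\cdot\hat b},\qquad \hat J=\hat T\,\hat c\cdot\hat b.$$

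If a step is undefined, return $\mathcal N(x_1,1)$.

For the analysis, we fix the $\tau_i$ and the list, and take the estimates to be truthful. The list may contain mistakes. Give rank 1 to the most precise agent, rank 2 to the next, and so on. For $\eta\le1$, call the list *$\eta$-accurate* if the agent of rank $j$ is within $\eta(j+1/\delta)$ places of position $j$, for every $j$.

In the next three statements, $f$ is fixed. Limits are taken along an arbitrary sequence of profiles $(\tau_i)$ and $\eta$-accurate lists with $\delta\to0$ and $\eta\to0$. We normalize $f$ so that $|Z_1-Z_2|$ has median one. This multiplies all the $\tau_i$ by a constant and leaves $\delta$, $J$ and $\Pi^*$ unchanged.

**LEMMA 3.3.** $\mathbb E\sum_i(t_i-\tau_i)^2=o(T)$.

PROOF. Pad an incomplete block with fictitious agents who have $\tau=0$ and rank last. Let $u_g$ and $l_g$ be the largest and smallest values of $\tau$ in block $g$. We first show that

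$$F:=\sum_gn_g^2(u_g^2-l_g^2)=O\big((\eta+\delta^{1/3})T\big).\tag{3.3}$$

Write $\tau_i^2=\sum_{j\le N}a_j\mathbf 1\{\text{rank}(i)\le j\}$ with $a_j\ge0$. Then $\sum_j ja_j=T$ and $\sum_ja_j=\delta T$. Also $F=\sum_ja_jm_j$, where $m_j$ is the total size of the blocks that contain both a rank at most $j$ and a rank above $j$.

Put $e=\eta(j+1/\delta)$. Each such block contains a position at most $j+e$ and a position at least $j-e$. A block starting at position $y$ has size $O(y^{2/3})$. Therefore

$$m_j\le2e+O\big((j+1/\delta)^{2/3}\big)=O\big((\eta+\delta^{1/3})(j+1/\delta)\big).$$

Since $\sum_ja_j(j+1/\delta)=2T$, this proves (3.3).

Now let $\xi_n$ be the reciprocal of the median of $n$ independent copies of $|Z_1-Z_2|$, for odd $n\ge5$. The population median is unique, so $\xi_n\to1$ in probability. From $\mathbb P(|Z_1-Z_2|<x)\le2f(0)x$ and a union bound,

$$\mathbb P(\xi_n>y)\le\min\big\{1,(8f(0)/y)^{(n+1)/2}\big\}\le(8f(0)/y)^3.$$

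So the $\xi_n^2$ are uniformly integrable, and $e_n:=\mathbb E(\xi_n-1)^2$ is finite and tends to zero.

By (2.1), an absolute pair difference increases stochastically with either scale. In block $g$ it thus lies stochastically between $|Z_1-Z_2|/u_g$ and $|Z_1-Z_2|/l_g$. Quantile coupling gives $l_g\xi_{n_g}\le t_i\le u_g\xi_{n_g}$ for the non-pilots of a complete block. For these agents,

$$|t_i-\tau_i|\le u_g|\xi_{n_g}-1|+u_g-l_g.$$

The pilots form a fraction $2/n_g$ of the block, and an incomplete block has $l_g=0$. Consequently

$$\mathbb E\sum_i(t_i-\tau_i)^2\le2F+\sum_gn_g^2u_g^2\,(2e_{n_g}+2/n_g).$$

Any fixed number of initial blocks contributes $O(\delta T)$ to the last sum. For the rest, use $\sum_gn_g^2u_g^2\le T+F$ and $e_{n_g}+1/n_g\to0$. □

Let $\Delta=J^{-1/2}\sum_i\tau_i\ell(Z_i)$ be the normalized score of the full-information model.

**LEMMA 3.4.** $\sqrt J(\hat\theta-\theta)=\Delta+o_P(1)$, *and* $\hat J/J\to1$ *in probability.*

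PROOF. Condition on the pilots, whose errors are independent of all the others. By Lemma 3.3 and passage to subsequences, we may treat the $t_i$ as constants with $\sum_i(t_i-\tau_i)^2=o(T)$. Then $\hat T\sim T$, $\sum_it_i\tau_i\sim T$, and $d\to0$.

*The first estimate.* For fixed $a$, the sum $\sum_it_i\operatorname{sgn}(X_i-\theta-a/\sqrt T)$ has variance at most $\hat T$. Its mean is $-(2f(0)a+o(1))\sqrt T$, because $\max_i\tau_i/\sqrt T\to0$. Chebyshev's inequality, for large positive and negative $a$, gives

$$D:=\sqrt{\hat T}(\tilde\theta-\theta)=O_P(1).$$

*Linearization.* Put $Y_i=t_i(X_i-\theta)=\hat Y_i+\sqrt{w_i}D$. Define

$$M=\sum_iw_i\mathbb E\,\Phi(Y_i)\Phi(Y_i)^\top,\qquad b=\sum_iw_i\mathbb E\,\Phi'(Y_i),\qquad g=\sum_i\sqrt{w_i}\,\Phi(Y_i).$$

Let $c=(M+\mathrm{Id}/k)^{-1}b$ and $V=c\cdot b$. Since $\Phi$ is odd, $g$ has mean zero and covariance $M$, so $|g|=O_P(\sqrt k)$.

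The bounds on the derivatives of $\Phi$, together with $\sum_iw_i^2\le d$, give

$$\|\hat M-M\|=O_P(k\sqrt d),\qquad|\hat b-b|=O_P(\sqrt{kd}),\qquad|\hat g+D\hat b-g|=O_P(\sqrt{kd}).$$

The last bound is Taylor's theorem. Both regularized inverses have norm at most $k$, so $|c|,|\hat c|\le k^{3/2}$. Also

$$\hat c-c=(\hat M+\mathrm{Id}/k)^{-1}\big[\hat b-b-(\hat M-M)c\big]=O_P(k^{7/2}\sqrt d).$$

Since $k^4\sqrt d\to0$, we obtain

$$\hat c\cdot\hat b=V+o_P(1),\qquad\sqrt{\hat T}(\hat\theta-\theta)=\frac{c\cdot g+o_P(1)}{V+o_P(1)}.\tag{3.4}$$

*A lower bound on $V$.* We have

$$V=\max_{v\in\mathbb R^k}\ \big(2v\cdot b-v^\top Mv-|v|^2/k\big).$$

Fix a finite combination $\psi$ of the $\phi_a$, and let $v$ be its coefficient vector. Note that $Y_i=(t_i/\tau_i)Z_i$. For any $\zeta>0$, the agents with $|\tau_i-t_i|>\zeta t_i$ have total weight at most $\sum_i(t_i-\tau_i)^2/(\zeta^2\hat T)$, which tends to zero. The objective at $v$ therefore tends to

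$$2\,\mathbb E\psi'(Z)-\mathbb E\psi(Z)^2=I-\mathbb E(\psi(Z)-\ell(Z))^2,$$

where we integrated by parts.

These combinations are dense among the odd functions in $L^2(f)$. Indeed, if an odd $h$ is orthogonal to all of them, then the Fourier transform of $hf$ vanishes. Since $\ell$ is odd, it follows that $\liminf V\ge I$.

*Comparison with the score.* Let $S'=\sum\tau_i\ell(Z_i)$ and $T'=\sum\tau_i^2$, with both sums over the agents for whom $t_i>0$. Then $T'\sim T$ and $S'/\sqrt J=\Delta+o_P(1)$.

Put $L=c\cdot g/(V\sqrt{\hat T})$. Since $c^\top Mc\le V$, we have $\operatorname{Var}L\le1/(V\hat T)$. Integration by parts gives $\operatorname{Cov}(L,S')=1$. Hence

$$0\le\mathbb E\Big(L-\frac{S'}{IT'}\Big)^2=\operatorname{Var}L-\frac1{IT'}\le\frac1{V\hat T}-\frac1{IT'}.$$

Together with $\liminf V\ge I$, this forces $V\to I$ and $\sqrt J\,L=\Delta+o_P(1)$. Now apply (3.4). □

We can now state the main aggregation result.

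**THEOREM 3.2.** *Fix $f$ as in Section 2. Along any sequence of profiles and $\eta$-accurate lists with $\delta\to0$ and $\eta\to0$, truthful estimates give*

$$\sqrt J(\hat\theta-\theta)\Rightarrow\mathcal N(0,1)\qquad\text{and}\qquad\|\hat\Pi-\Pi^*\|_{TV}\to0\ \text{ in probability.}$$

PROOF. We use the classical local asymptotic normality of location families ([12, Ch. VI], [20, §4.1]). It states that if $f$ is absolutely continuous with finite Fisher information, $\max_i|h_i|\to0$ and $I\sum_ih_i^2=u^2$, then

$$\log\prod_i\frac{f(Z_i-h_i)}{f(Z_i)}=\sum_ih_i\ell(Z_i)-\frac{u^2}2+o_P(1),\qquad\sum_ih_i\ell(Z_i)\Rightarrow\mathcal N(0,u^2).$$

Take $h_i=u\tau_i/\sqrt J$, and call the product $\Lambda(u)$. Then $\Delta\Rightarrow\mathcal N(0,1)$, and Lemma 3.4 gives the first claim.

Under $\Pi^*$, the variable $u=\sqrt J(\vartheta-\theta)$ has density proportional to $\Lambda(u)$. For fixed $u$, we have $\mathbb E\Lambda(u)\le1$ and the limit law has mean one. So $\Lambda(u)$ is uniformly integrable along the sequence. For each fixed $B$, it follows that

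$$\mathbb E\big[\,|\Lambda(u)-e^{u\Delta-u^2/2}|\ ;\ |\Delta|\le B\,\big]\to0.$$

Dominated convergence and the tightness of $\Delta$ then give, for every $a>0$,

$$\int_{-a}^a|\Lambda(u)-e^{u\Delta-u^2/2}|\,du\to0\quad\text{in probability}.\tag{3.5}$$

To control the tails, draw $\theta'$ from $\Pi^*$. Given the differences $X_i-X_1$, both $X_1-\theta$ and $X_1-\theta'$ have density at $y$ proportional to $\prod_if(\tau_i(X_i-X_1+y))$. Also $\hat\theta-X_1$ is a function of these differences. So $\hat\theta-\theta'$ and $\hat\theta-\theta$ have the same law, and $\sqrt J(\theta'-\theta)$ is tight. Thus the expected posterior mass of $\{|u|>a\}$ is uniformly small when $a$ is large.

With (3.5), this shows that the total variation distance between $\Pi^*$ and $\mathcal N(\theta+\Delta/\sqrt J,1/J)$ tends to zero in probability. Lemma 3.4 completes the proof. □

**COROLLARY 3.1.** *Fix $f$, let $\sigma$ depend arbitrarily on $N$, and suppose that $\delta\to0$ in probability. In the truthful equilibrium of Theorem 3.1, $\|\hat\Pi-\Pi^*\|_{TV}\to0$ in probability.*

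PROOF. The list is 0-accurate and independent of the $Z_i$. Condition on the percentiles and apply Theorem 3.2. □

### 3.3 The Number of Grades Required

An agent may know that she is in the top tenth without knowing her exact percentile. We therefore restrict claims to a menu $0=r^1<\dots<r^K=1$, keeping the rewards (3.1). For $0<\gamma\le1$, the *geometric menu* consists of $1$ and the numbers

$$1-(1+\gamma)^{-j},\qquad0\le j\le\lceil\log N/\log(1+\gamma)\rceil.$$

It has $O(\gamma^{-1}\log N)$ entries.

**THEOREM 3.3.** *Let $N\ge4$, let $\mu$ be the smallest gap in the menu, and take $\varepsilon\le\mu^2/2$. There is a symmetric equilibrium in which estimates are truthful and each agent rounds her percentile, monotonically, to one of the two neighboring entries. For geometric menus with $\gamma\to0$, Corollary 3.1 holds for these equilibria.*

PROOF. Let $a_j=(r^j+r^{j+1})/2$. Consider cutoffs with $|h_j-a_j|\le\mu/4$ for $1\le j<K$, and put $h_0=0$ and $h_K=1$. Suppose that the types in $(h_{j-1},h_j]$ claim $r^j$.

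By Lemma 3.2, a truthful estimate is optimal whatever the claim. The gain to type $q$ from claiming $r^{j+1}$ in place of $r^j$ is

$$\frac\varepsilon2\int_{h_{j-1}}^{h_{j+1}}W(q,s)\,ds+(r^{j+1}-r^j)(h_j-a_j),\tag{3.6}$$

which is strictly increasing in $q$. The map

$$h_j\mapsto a_j-\frac{\varepsilon}{2(r^{j+1}-r^j)}\int_{h_{j-1}}^{h_{j+1}}W(h_j,s)\,ds$$

sends the box of cutoffs continuously into itself. At a Brouwer fixed point, (3.6) has the sign of $q-h_j$ for each $j$. Every type is then best responding.

It remains to check the accuracy of the list for a geometric menu. Let $Y_{(1)}<\dots<Y_{(N)}$ be the ordered values of $1-q_i$. Two agents with the same claim have values whose ratio is at most $(1+\gamma)^2$, unless both values are at most $2/N$.

Fix $\zeta\in(0,\frac12)$. Represent the order statistics by sums of exponential variables and apply the strong law. This gives a $j_0\ge5$ such that, for all large $N$, with probability at least $1-\zeta$,

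$$|NY_{(j)}/j-1|\le\zeta\quad\text{for all }j_0\le j\le N.$$

On this event, ranks $j<j'$ with the same claim satisfy $j'\le\lambda\max(j,j_0)$, where $\lambda=(1+\gamma)^2(1+\zeta)/(1-\zeta)$. An agent's position is the rank of some agent with the same claim. So the agent of rank $j$ is displaced by at most $(\lambda-1)j+\lambda j_0$, and we may take $\eta=\max(\lambda-1,\lambda j_0\delta)$. Since $\zeta$ is arbitrary, $\eta\to0$ in probability, and Theorem 3.2 applies. □

Thus any $K=\omega(\log N)$ suffices. The next result shows that no way of grading confidence can do much better. Its population has precisions that follow Zipf's law.

**THEOREM 3.4.** *Let $f$ be standard normal, let $N\ge4$, and let $\tau_i$ have density proportional to $\tau^{-3}$ on $[1,N^{1/4}]$. Then $\delta\le N^{-1/2}$, and $\Pi^*$ has variance $(2+o_P(1))/(N\ln N)$.*

*Suppose each agent reveals $X_i$ and one of $K$ labels, chosen as a possibly random function of $q_i$. For every estimator $\check\theta$, even one that knows the population and the labeling rules, and every $a>0$,*

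$$\inf_\theta\ \mathbb P_\theta\Big(|\check\theta-\theta|<\frac a{\sqrt{N\ln N}}\Big)\le a\sqrt{\frac{20K}{\ln N}}.$$

PROOF. We have $1\le\tau_i^2\le\sqrt N$ and $\mathbb E\tau_i^2\sim\frac12\ln N$. The first assertions follow from these bounds and Chebyshev's inequality.

The density of $\tau_i$ is at most $4\tau^{-3}$. The joint density of an agent's error and a given label therefore has the form $4p(x)$, where

$$p(x)=\int\tau f(\tau x)\,d\nu(\tau),\qquad d\nu\le\tau^{-3}d\tau.$$

Put $m=p(0)=f(0)\int\tau\,d\nu$. For $x>0$,

$$|p'(x)|=x\int\tau^3f(\tau x)\,d\nu\le\tfrac12.$$

So $p\ge m/2$ on $[0,m]$, and $\int_0^mp'^2/p\le\frac12$. By Cauchy–Schwarz and the identity $\int_0^\infty z^3f(z)\,dz=2f(0)$,

$$\int_m^\infty\frac{p'^2}p\le\int\tau^2\int_{\tau m}^\infty z^2f(z)\,dz\,d\nu\le\frac{2f(0)}m\int\tau\,d\nu=2.$$

Each label thus contributes at most $4\cdot2\cdot\frac52=20$ to an agent's Fisher information. The total over agents and labels is at most $20KN$. Hence the laws of the reports at $\theta$ and at $\theta+2h$ are within $v=h\sqrt{20KN}$ in total variation.

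Let $\theta_j=2hj$. Telescoping gives

$$\sum_{j=1}^n\mathbb P_{\theta_j}(|\check\theta-\theta_j|<h)\le1+\sum_{j<n}\big(\mathbb P_{\theta_j}-\mathbb P_{\theta_{j+1}}\big)(\check\theta\le\theta_j+h)\le1+nv.$$

Divide by $n$, let $n\to\infty$, and take $h=a/\sqrt{N\ln N}$. □

## 4. DISCUSSION

In this model, agents need to supply only the order of their accuracies. Their disagreements supply the magnitudes and the shape of the errors. Because the aggregate depends on the claims only through their order, it is unchanged if all agents distort their percentiles by the same strictly increasing function. It also tolerates the individual mistakes allowed by $\eta$-accuracy.

Ordinal revelation does not subsume the mechanism of [11], which is exact for finite $N$ and covers proper conjugate priors and binary observations. Our incentive results need the flat prior, and our recovery of the posterior is asymptotic. Theorem A.1 shows that some finite-sample loss is unavoidable when only the order is used.

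Three further limitations remain. The uniqueness statement in Theorem 3.1 concerns claims only, and no payment based on differences can detect a constant that everyone adds to her estimate. The stake in Theorem 3.3 is polynomially small in $N$ for geometric menus. Finally, we retain independent errors and assume a common shape. It would be useful to know how much a single percentile can convey when experts differ in the shape of their errors as well as in scale.

## APPENDIX

## A. THE CASE OF NORMALLY DISTRIBUTED ERRORS

For normal errors, a different aggregator gives sharp finite-sample bounds. Number the agents by their true rank. Then $X_i\sim\mathcal N(\theta,1/\pi_i)$ with $\pi_1\ge\dots\ge\pi_N>0$, and we set $\pi_i=0$ for $i>N$. Here $T=\sum_i\pi_i$ and $\delta=\pi_1/T$. The posterior $\Pi^*$ has mean $\theta^*=\sum_i\pi_iX_i/T$ and variance $1/T$. An *ordinal aggregator* is a function of the ordered list $(X_1,\dots,X_N)$ alone. Below, $c$ and $C$ denote positive absolute constants.

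**THEOREM A.1.**

1. *There is an ordinal aggregator such that $T\,\mathbb E(\hat\theta-\theta^*)^2\le C\delta^{2/3}$ for every $\theta$ and every profile with $\delta\le1/200$.*
2. *For every $\delta_0\in(0,1/200]$ and every ordinal aggregator, some profile with $\delta\le\delta_0$ has $T\,\mathbb E(\hat\theta-\theta^*)^2\ge c\,\delta_0^{2/3}$ at $\theta=0$.*

PROOF. (1) Divide the ranks into consecutive groups of 40, and let $P_t=\pi_{40t-39}$. Let $A$ be the odd ranks and $B$ the even ranks.

In a complete group $t$, split the members of $B$ into ten pairs, and let $D_t$ be the average of $(X_j-X_{j'})^2/2$ over these pairs. For an incomplete or empty group, let $D_t=\infty$. Then

$$\xi_t/P_t\le D_t\le\xi_t/P_{t+1},$$

where the $\xi_t$ are independent with law $\chi^2_{10}/10$. Define the isotonic fit

$$\hat v_t=\inf_{b\ge t}\ \max_{a\le t}\ \frac{D_a+\dots+D_b}{b-a+1}.$$

Give each $i\in A$ in group $t$ the weight $p_i=1/\hat v_{t+1}$. Put $S=\sum_{i\in A}p_i$ and $\hat\theta_A=\sum_{i\in A}p_iX_i/S$. Define $\hat\theta_B$ by exchanging the roles of $A$ and $B$, and output $\hat\theta=(\hat\theta_A+\hat\theta_B)/2$.

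*Accuracy of the weights.* Let $1\le m\le t+1$. In the formula for $\hat v_{t+1}$, choosing $b=t+m$ gives an upper bound and choosing $a=t+2-m$ gives a lower bound. Hence

$$P_{t+m+1}/U_m\le p_i\le P_{t+2-m}/L_m.\tag{A.1}$$

Here $U_m$ and $L_m$, which depend on $t$, are distributed as the supremum and infimum over $n\ge m$ of the running means $\bar\xi_n$. These means form a reverse martingale, and $\chi^2_{10}$ has a finite inverse fourth moment. Doob's inequality, applied to $|\bar\xi_n-1|$ and $(1/\bar\xi_n-1)_+$, gives

$$\|U_m-1\|_4+\|1/L_m-1\|_4\le C/\sqrt m.$$

Taking $m=1$ shows that $0\le p_i\le\pi_i/L_1$, so $\|p_i/\pi_i-1\|_4^2\le C$ for every $i\in A$.

Call $i$ *$m$-regular* if $i>80m$ and $\pi_{i-80m}-\pi_{i+80m}\le\pi_i/\sqrt m$. For such $i$, (A.1) improves the last bound to $C/m$. The agents who are not $m$-regular have total precision at most

$$80m\pi_1+\sqrt m\sum_{i>80m}(\pi_{i-80m}-\pi_{i+80m})\le240\,m^{3/2}\delta T.$$

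Let $M$ be a power of two within a factor of two of $\delta^{-2/3}$. Classify each agent who is not $M$-regular by the least power of two at which she fails to be regular. For $Q=\sum_{i\in A}(p_i-\pi_i)^2/\pi_i$, Minkowski's inequality yields

$$\|Q\|_2\le\frac{CT}M+C\sum_{m=1,2,4,\dots,M}\sqrt m\,\delta T\le C\delta^{2/3}T.$$

*Accuracy of the estimate.* By (A.1) with $m=1$, we have $p_i\ge\pi_{i+80}/U_1$. The sum of $\pi_{i+80}$ over either $A$ or $B$ is at least $T/4$. Jensen's inequality for $x\mapsto x^{-4}$ then gives $\|S^{-2}\|_2\le C/T^2$.

Let $T_A=\sum_{i\in A}\pi_i$ and $\theta_A^*=\sum_{i\in A}\pi_iX_i/T_A$, and define $\theta^*_B$ likewise. Given the estimates in $B$, the difference $\hat\theta_A-\theta_A^*$ has mean zero and variance

$$S^{-2}\min_\lambda\sum_{i\in A}\frac{(p_i-\lambda\pi_i)^2}{\pi_i}\le\frac Q{S^2},$$

where the minimum occurs at $\lambda=S/T_A$. By Cauchy–Schwarz, $\mathbb E(\hat\theta_A-\theta_A^*)^2\le C\delta^{2/3}/T$. The same holds for $B$. Finally, $|T_A/T-\frac12|\le\delta/2$, so $(\theta_A^*+\theta_B^*)/2-\theta^*$ has second moment at most $C\delta^2/T$.

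(2) Let $k=\lceil(2/\delta_0)^{1/3}\rceil$, $m=k^2$ and $h=1/(8k)$. Take $2k$ consecutive runs of $m$ agents, with base precision $3-j/k$ in run $j$. For independent uniform signs $e_1,\dots,e_k$, add $e_bh$ to the precisions in run $2b-1$ and subtract it in run $2b$. Every resulting profile is nonincreasing, with values in $[7/8,3]$. All have the same $T\in[N,3N]$, and all have $\delta\le\delta_0$.

At $\theta=0$, the signs $e_b$ are independent given $X$, and their conditional law depends only on the $|X_i|$. Given the $|X_i|$, the signs of the $X_i$ are independent and uniform. Let $G_b$ be the sum of $X_i^2$ over runs $2b-1$ and $2b$. Averaging over the profiles,

$$\mathbb E(\hat\theta-\theta^*)^2\ge\mathbb E\operatorname{Var}(\theta^*\mid X)=\frac{h^2}{T^2}\sum_b\mathbb E\big[G_b\operatorname{Var}(e_b\mid X)\big].$$

Let $p_\pm$ be the joint densities of the estimates in those two runs when $e_b=\pm1$. Corresponding precisions have ratios within $2/(7k)$ of one. So the Kullback–Leibler divergence is at most $4/49$, and Pinsker's inequality bounds the total variation distance by $1/4$. Under either density, $G_b$ stochastically dominates $\chi^2_{2m}/3$, and so is at least $m/3$ with probability at least $1/2$. Therefore

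$$\mathbb E\big[G_b\operatorname{Var}(e_b\mid X)\big]=\int G_b\,\frac{2p_+p_-}{p_++p_-}\ge\int G_b\min(p_+,p_-)\ge\frac m{12}.$$

Since $T\le6km$, some profile has $T\,\mathbb E(\hat\theta-\theta^*)^2\ge h^2/72\ge c\,\delta_0^{2/3}$. □

When a few agents dominate, the order still determines $\theta$ to within a constant multiple of the full-information error.

**COROLLARY A.1.** *For every $\zeta>0$ there are a constant $C_\zeta$ and an ordinal aggregator such that, for every $N$, every $\theta$ and every normal profile,*

$$\mathbb P\big(|\hat\theta-\theta|\le C_\zeta/\sqrt T\big)\ge1-\zeta.$$

PROOF. Use the weights from Theorem A.1. Output $X_1$ if $S=0$ or $|X_1-\hat\theta_A|\le\lambda/\sqrt S$, and output $\hat\theta_A$ otherwise. All $O_P$ bounds below are uniform over profiles.

Let $T_0=\sum_{t\ge3}P_t$, and use (A.1) with $m=1$. The lower bound and Jensen's inequality give $T_0=O_P(S)$. By the upper bound, the first group contributes at most $S/L_1$ to $\sum_{i\in A}p_i^2/\pi_i$, and the other groups contribute at most $CT_0$ in expectation. So this sum is $O_P(S)$. It follows that $\hat\theta_A-\theta=O_P(S^{-1/2})$ whenever $S>0$. The upper bound also gives $\mathbb ES\le CT$.

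If $\delta>1/200$, then $X_1-\theta=O_P(T^{-1/2})$, which is also $O_P(S^{-1/2})$. For a large enough $\lambda=\lambda(\zeta)$, the output is therefore $X_1$ with probability at least $1-\zeta/2$.

If $\delta\le1/200$, then $S^{-1}=O_P(T^{-1})$ by the proof of Theorem A.1. The output is always within $\lambda/\sqrt S$ of $\hat\theta_A$, so its error is $O_P((1+\lambda)T^{-1/2})$. □
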